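# The Confidence of a Decision List of Confident Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of the minimum confidence $1-\epsilon$ of association rules survives in a decision list built from them. For rules with at most $k$ conditions on any number of independent attributes, the worst-case error is $(1+o(1))\,\epsilon\log^k(1/\epsilon)/k!$ when conditions are single bins, and is of exact order $\epsilon^{1/k}$ when they are intervals and $k\ge2$.

## 1 Introduction

Starting from labelled examples $(X_1,Y_1),\dots,(X_n,Y_n)$, an associative classification (AC) procedure builds a decision list [Rivest, 1987] in two stages:

Step 1. It mines rules "if $X\in A_j$, predict $y_j$". Each rule is accepted for its support and confidence on the whole body $A_j$.

Step 2. It orders the rules. Each rule then acts only on the part $B_j$ of its body that earlier rules leave uncovered.

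A rule is thus certified on one set and used on another. Anonymous [n.d.] closes this gap by requiring all grid cells in a body to have the same majority, and observes that the order is then immaterial for consistency. That requirement needs data in every grid cell of the body, which is impossible when attributes are many and rules are short. Rule miners impose a minimum confidence instead. We therefore ask: *if every rule has confidence at least $1-\epsilon$, what is the confidence of the list?*

It can be much lower, because the rules may share the points they get right while each contributes new mistakes. Theorems 4.1 and 5.1 give matching upper and lower bounds that do not depend on the dimension, the grid, the number of rules or their order.

## 2 A generic AC procedure with minimum confidence

Attribute $i$ is discretized into ordered bins $1,\dots,q_i$, so that $\mathcal X=\prod_{i=1}^d\{1,\dots,q_i\}$. This includes real attributes, since finitely many rules involve finitely many cut points. Fix a maximum rule length $k$.

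Step 1. **Rule generation:** A candidate body $A$ is a conjunction of at most $k$ conditions on distinct attributes. The two models below differ in the conditions allowed. The rule $(A,y)$ may be selected if at least $ns_n$ examples lie in $A\times\{y\}$, and at most a fraction $\epsilon_n$ of the examples in $A$ have the other label.

Step 2. **Decision list:** Put the selected rules in any order $(A_1,y_1),\dots,(A_L,y_L)$, for instance one minimizing the training error. Let
$$B_j=A_j\setminus\bigcup_{i<j}A_i,\qquad U=\bigcup_jA_j .$$
The classifier $g^{AC}$ predicts $y_j$ on the cell $B_j$ and a default label outside $U$.

## 3 Preliminaries for Analysis

Let $\mu$ be the law of $X$. A rule $(A,y)$ is *$\epsilon$-confident* if $\mathbb P(Y\ne y\mid X\in A)\le\epsilon$. The corresponding quantity for the list is
$$\mathrm{err}=\mathbb P\big(g^{AC}(X)\ne Y\mid X\in U\big).$$

No bound holds for arbitrary $\mu$. Take binary attributes. With probability $w$, let $X$ be all ones and $Y=1$. Otherwise, let $X$ have a single one in a uniformly random position and $Y=0$. As $d\to\infty$, the rules "$x_i=1\Rightarrow Y=1$" have confidence tending to one, yet $\mathrm{err}=1-w$.

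**From now on $\mu=\prod_i\mu_i$ is a product measure**, with bins of probability zero deleted. The law of $Y$ given $X$ is arbitrary. We study two quantities:

- $E_k(\epsilon)$ is the supremum of err over all dimensions, grids, distributions and lists of $\epsilon$-confident rules whose conditions have the form $x_i=a$.
- $E_k^{\rm box}(\epsilon)$ is the same supremum for conditions of the form $a\le x_i\le b$.

We write $\langle\varphi\rangle_A$ for the $\mu$-mean of $\varphi$ on $A$. For a set $S$ of attributes, $\varphi_S(x)=\mathbb E[\varphi(X)\mid X_S=x_S]$. Integrals are with respect to $\mu$. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $k$. For a list of bodies, set
$$r_j=\frac{\mu(B_j)}{\mu(A_j)},\qquad N(\lambda)=\sum_{j:\ r_j\ge e^{-\lambda}}\mu(A_j).$$

## 4 Model 1: Conjunctions of items

An *item* is a condition $x_i=a$, and a *term* is a conjunction of at most $k$ items on distinct attributes. In this model the bodies are terms, as in CBA [Liu et al., 1998].

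**Theorem 4.1.** *For every $k\ge1$, as $\epsilon\to0$,*
$$E_k(\epsilon)=(1+o(1))\,\frac{\epsilon\log^k(1/\epsilon)}{k!}.$$
*Moreover, $E_k(\epsilon)\ge\epsilon\log^k(1/\epsilon)/k!$ for every $\epsilon\in(0,1)$.*

*Proof.* Let $\lambda=\log(1/\epsilon)$.

**Part 1: upper bound.** The mistakes made on $B_j$ have probability at most $\mu(B_j)$, and also at most $\epsilon\mu(A_j)$. Hence
$$\mu(U)\,\mathrm{err}\le\sum_j\mu(A_j)\min(r_j,\epsilon)=\int_\lambda^\infty N(t)e^{-t}\,dt .$$
By Theorem 6.3(ii), the integral is at most $(1+O(\lambda^{-1/4}))\,\mu(U)\,e^{-\lambda}\lambda^k/k!$.

**Part 2: lower bound.** Take $d>k$ independent bits, each equal to one with probability $p$, where $(1-p)^{d-k}=\epsilon$. Let $W$ be the number of ones, and let $Y=0$ exactly when $W=k$. For each set of $k$ attributes, take the rule "if all of them are one, predict 1".

Given its body, such a rule fails only when all other bits vanish, which has probability $\epsilon$. The bodies cover $\{W=k\}$. In every order, therefore,
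$$\mathrm{err}\ge\mathbb P(W=k)=\binom dkp^k\epsilon .$$
As $d\to\infty$ we have $dp\to\lambda$, and the right side tends to $\epsilon\lambda^k/k!$. □

**Remark 4.2.** Rules with three items and confidence $99.9\%$ can thus form a list with error above $5\%$, although the Bayes error is zero.

**Remark 4.3.** Mining further rules and optimizing the order does not repair this example. Given any term, $W$ is a constant plus a variable that is asymptotically Poisson with mean $\lambda$. If $\epsilon<1/2$, all atoms of that law are below $1/2$. So for large $d$, no rule predicting 0 is $\epsilon$-confident.

## 5 Model 2: Conjunctions of intervals

Now a condition may merge adjacent bins. The bodies are *boxes* with at most $k$ constrained attributes, and so are connected unions of grid cells.

**Theorem 5.1.** *For every $k\ge2$ and $\epsilon\in(0,1)$,*
$$c\,\epsilon^{1/k}\le E_k^{\rm box}(\epsilon)\le C\,\epsilon^{1/k}.$$

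The proof colours the attributes with colours $1,\dots,k$. A set $S$ of attributes is *rainbow* if it has exactly one attribute of each colour. A *segment of colour $l$ on $S$* is a box that confines the colour-$l$ attribute of the rainbow set $S$ to an interval and fixes the values of the other $k-1$ attributes of $S$.

*Proof.* **Part 1: upper bound.** Fix a label $y$ and put $f(x)=\mathbb P(Y\ne y\mid X=x)$. Let $U_y$ be the union of the bodies predicting $y$. Each of them satisfies $\langle f\rangle_A\le\epsilon$. It suffices to prove
$$\int_{U_y}f\le C\epsilon^{1/k}\mu(U).$$

Colour the attributes independently and uniformly. The attributes of a given body receive distinct colours with probability at least $k!/k^k$. So for some colouring, the union $U'\subseteq U_y$ of the bodies that predict $y$ and receive distinct colours satisfies $\int_{U'}f\ge(k!/k^k)\int_{U_y}f$. Fix this colouring. After adding a constant attribute of each colour, we may regard each of these bodies as a box on a rainbow set.

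Let $t=2\epsilon^{1/k}$. Define $f=f^{(0)}\ge f^{(1)}\ge\dots\ge f^{(k)}$ as follows. To obtain $f^{(l)}$, set $f^{(l-1)}$ to zero at every point $x$ that lies in some segment $Q\subseteq U$ of colour $l$, on some $S$, with
$$\langle f^{(l-1)}\rangle_Q<t\sqrt{f^{(l-1)}_S(x)}\quad\text{if }l<k,\qquad\quad
\Big\langle\sqrt{f^{(k-1)}_S}\Big\rangle_Q<t\quad\text{if }l=k .$$
By Theorem 6.5, each step lowers the integral by at most $Ct\mu(U)$. It remains to show that $f^{(k)}$ vanishes on $U'$.

Let $A=\{z:z_{i_1}\in I_1,\dots,z_{i_k}\in I_k\}$ be one of the bodies forming $U'$, where $i_l$ has colour $l$, and let $S=\{i_1,\dots,i_k\}$. For $z\in A$, let $Q_l(z)\subseteq A$ be the segment of colour $l$ on $S$ that contains $z$ and has interval $I_l$. For $l<k$ we claim that
$$\langle f^{(l-1)}\rangle_{Q_l(z)}\ge t\sqrt{f_S^{(l)}(z)}\qquad(z\in A).\tag{1}$$
Indeed, if the right side is positive, some point agreeing with $z$ on $S$ survived step $l$. That point lies in $Q_l(z)$, so the left side is at least $t\sqrt{f_S^{(l-1)}(z)}$. This implies (1).

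Suppose that $x\in A$ and $f^{(k)}(x)>0$. Let $V_l$ be the set of points of $A$ that agree with $x$ on $i_1,\dots,i_l$. Thus $V_0=A$ and $V_{k-1}=Q_k(x)$. Averaging (1) over $z\in V_l$ and using independence gives
$$\langle f^{(l-1)}\rangle_{V_{l-1}}\ge t\Big\langle\sqrt{f_S^{(l)}}\Big\rangle_{V_l}\ge t\,\langle f^{(l)}\rangle_{V_l}\qquad(l<k).$$
We chain these inequalities, keeping the square root at $l=k-1$. This is where $k\ge2$ is used. Since $x$ survived step $k$,
$$\langle f\rangle_A\ge t^{k-1}\Big\langle\sqrt{f_S^{(k-1)}}\Big\rangle_{Q_k(x)}\ge t^k>\epsilon,$$
a contradiction.

**Part 2: lower bound.** We use the classical corner example for halos of rectangles (see Section 7). Let $X$ be uniform on $[0,1]^k$ and $\delta=\epsilon^{1/k}/2$. Let $Y=0$ exactly when $\sum_iX_i\le\frac12+\delta$.

Consider the boxes $\prod_i[a_i,1]$ with rational $a_i\ge0$ and $\sum_ia_i=\frac12$, all predicting 1. Each has volume at least $\frac12$ and meets $\{Y=0\}$ in volume at most $\delta^k/k!\le\epsilon/2$. Each rule is therefore $\epsilon$-confident. Up to a null set, the boxes cover the slab $\frac12\le\sum_ix_i\le\frac12+\delta$, whose volume is at least $2^{1-k}\delta/(k-1)!$. Finitely many of them cover half of it. □

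**Corollary 5.2.** *Let the distribution and the grid depend on $n$, and let $M_n=\sum_iq_i$. In either model, if*

(a) $\epsilon_n\to0$ *and*

(b) $ns_n/\log(nM_n)\to\infty$,

*then, with probability one, $\mathrm{err}\to0$ uniformly over all orders of the selected rules. In particular, every order is strongly consistent whenever the mass left to the default label tends to zero almost surely.*

*Proof.* We may assume $k\ge2$. Fix $\delta>0$. There are at most $2M_n^{2k}$ candidate rules. Condition on the number of examples in a body, which is at least $ns_n$ if the rule is selected. By Hoeffding's inequality, a rule that is not $(\epsilon_n+\delta)$-confident is selected with probability at most $e^{-2ns_n\delta^2}$. By (a), (b) and the Borel–Cantelli lemma, all selected rules are eventually $2\delta$-confident. Apply Theorem 5.1 and let $\delta\to0$. □

**Remark 5.3.** For $k=1$, intervals behave like items. Fix a label and an attribute. The union of the corresponding intervals has a subcover of overlap at most two, so it can be merged into one $2\epsilon$-confident bin. Thus $E_1(\epsilon)\le E_1^{\rm box}(\epsilon)\le2E_1(2\epsilon)$, and the order is $\epsilon\log(1/\epsilon)$. *For interval rules, unbounded dimension costs a logarithm when $k=1$ and only a constant when $k\ge2$.*

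**Remark 5.4.** The upper bounds use only that each label has a loss with values in $[0,1]$. They therefore hold with excess risk over the Bayes rule in place of error, in both hypothesis and conclusion. They also tolerate bounded dependence. If $\mu$ has a density between $1/K$ and $K$ with respect to a product measure, a change of measure replaces each bound $E(\epsilon)$ by $K^2E(K^2\epsilon)$.

## 6 Master Theorems

We rely on one combinatorial result, the skew form of Bollobás's set-pair inequality.

**Theorem 6.1.** *(Frankl [1982], Kalai [1984]) Let $T_1,\dots,T_m$ be sets of size at most $k$, and $W_1,\dots,W_m$ sets of size at most $b$. If $T_j\cap W_j=\emptyset$ for all $j$ and $T_i\cap W_j\ne\emptyset$ for all $i<j$, then $m\le\binom{k+b}{k}$.*

We apply it inside a random set of items. Draw $X\sim\mu$, reveal each attribute independently with probability $\rho\in(0,1]$, and let $Z$ be the set of revealed items "$x_i=X_i$". For nonempty $B\subseteq\mathcal X$, let $\Delta_B$ be the least number of items of $Z$ violated by a point of $B$.

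**Lemma 6.2.** *We have $\mathbb P(\Delta_B=0)\ge\mu(B)^\rho$. If $\rho\le\frac12$ and $\alpha=\rho^2/(1-\rho)$, then also*
$$\mathbb E(1+\rho)^{\Delta_B}\le\mu(B)^{-\alpha}.$$

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Let $B_a$ be the section of $B$ at $x_d=a$, and let $B_*=\bigcup_aB_a$. Writing $\mu$ also for the law of the first $d-1$ attributes, put
$$v_a=\frac{\mu(B_a)}{\mu(B_*)},\qquad\bar v=\sum_a\mu_d(a)v_a=\frac{\mu(B)}{\mu(B_*)}.$$
If attribute $d$ is hidden, then $\Delta_B=\Delta_{B_*}$. If it is revealed as $a$, then $\Delta_B\le\min(\Delta_{B_a},1+\Delta_{B_*})$, with $\Delta_\emptyset=\infty$.

For the first claim, induction and $v_a^\rho\ge v_a$ give
$$\mathbb P(\Delta_B=0)\ge\mu(B_*)^\rho(1-\rho+\rho\bar v)\ge\mu(B_*)^\rho\,\bar v^{\rho}.$$

For the second, induction gives
$$\mathbb E(1+\rho)^{\Delta_B}\le\mu(B_*)^{-\alpha}\Big[1+\sum_a\mu_d(a)\,\rho\min(v_a^{-\alpha}-1,\ \rho)\Big].$$
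If $v\le\rho$, then $\rho^2\le\alpha(1-v)$. If $v>\rho$, then, as $\alpha\le1$,
$$\rho(v^{-\alpha}-1)\le\rho\alpha(1-v)/v\le\alpha(1-v).$$
The bracket is therefore at most $1+\alpha(1-\bar v)\le\bar v^{-\alpha}$. □

**Theorem 6.3.** *Every list of terms with union $U$ satisfies*

(i) $N(\lambda)\le e(1+\lambda)^k\mu(U)$ *for $\lambda\ge0$,*

(ii) $N(\lambda)\le(1+C\lambda^{-1/4})\,\dfrac{\lambda^k}{k!}\,\mu(U)$ *for $\lambda\ge256$, and*

(iii) $\sum_j\mu(A_j)\sqrt{r_j}\le C\mu(U)$.

*Proof.* Let $T_j$ be the set of items of $A_j$, and fix an integer $b\ge0$. Call $j$ *good* if $r_j\ge e^{-\lambda}$, $T_j\subseteq Z$ and $\Delta_{B_j}\le b$.

For good $j$, choose $x^j\in B_j$ attaining $\Delta_{B_j}$, and let $W_j$ be the set of items of $Z$ that it violates. Since $x^j\in A_j$, we have $T_j\cap W_j=\emptyset$. If $i<j$ is also good, then $x^j\notin A_i$ and $T_i\subseteq Z$, so $T_i\cap W_j\neq\emptyset$. By Theorem 6.1, at most $\binom{k+b}k$ indices are good. None is good unless $X\in U$. Hence
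$$\sum_j\mathbb P(j\text{ is good})\le\binom{k+b}{k}\mu(U).\tag{2}$$

The event $T_j\subseteq Z$ has probability at least $\rho^k\mu(A_j)$. Given this event, Lemma 6.2 applies to the remaining attributes, in which $B_j$ has measure $r_j$.

For (i), take $b=0$ and $\rho=1/(1+\lambda)$. An index with $r_j\ge e^{-\lambda}$ is then good with conditional probability at least $e^{-\rho\lambda}\ge1/e$. Now use (2).

For (ii), take $\rho=\lambda^{-1/4}\le\frac14$ and $b=\lceil(1+4\rho)\rho\lambda\rceil$. Then
$$\alpha\lambda\le(1+2\rho)\rho^2\lambda,\qquad b\log(1+\rho)\ge(1+4\rho)(1-\rho/2)\rho^2\lambda\ge(1+3\rho)\rho^2\lambda .$$
By Markov's inequality, an index with $r_j\ge e^{-\lambda}$ fails to be good with conditional probability at most $e^{-\rho^3\lambda}=e^{-\lambda^{1/4}}$. So (2) gives
$$N(\lambda)\le\frac{((b+k)/\rho)^k}{k!\,(1-e^{-\lambda^{1/4}})}\,\mu(U),$$
and $(b+k)/\rho=\lambda(1+O(\lambda^{-1/4}))$.

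Finally, the sum in (iii) equals $\frac12\int_0^\infty N(\lambda)e^{-\lambda/2}d\lambda$, so (iii) follows from (i). □

For the rest of this section, fix a colouring that uses all $k$ colours.

**Lemma 6.4.** *For $\psi\ge0$, we have $\|\max_{S\text{ rainbow}}\psi_S\|_2\le2^k\|\psi\|_2$.*

*Proof.* For an attribute $i$ of colour $l$, let $P_i$ average over all other attributes of colour $l$. Let $M_l\psi$ be the maximum of $P_i\psi$ over the attributes $i$ of that colour. Freeze the attributes of the other colours, and let $\bar\psi$ be the resulting mean of $\psi$. Then
$$M_l\psi\le\bar\psi+\Big(\sum_i(P_i\psi-\bar\psi)^2\Big)^{1/2}.$$
By independence, the functions $P_i\psi-\bar\psi$ are projections of $\psi$ onto mutually orthogonal subspaces. Bessel's inequality gives $\|M_l\psi\|_2\le2\|\psi\|_2$. Finally, $\psi_S=P_{i_1}\cdots P_{i_k}\psi\le M_1\cdots M_k\psi$ for rainbow $S=\{i_1,\dots,i_k\}$. □

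**Theorem 6.5.** *Fix a colour $l$, a set $U\subseteq\mathcal X$, a function $\varphi:\mathcal X\to[0,1]$ and $t>0$. Let $G$ be the set of points $x$ that lie in some segment $Q\subseteq U$ of colour $l$, on some $S$, such that*

(i) $\langle\sqrt{\varphi_S}\rangle_Q<t$, *or*

(ii) $\langle\varphi\rangle_Q<t\sqrt{\varphi_S(x)}$.

*Then $\int_G\varphi\le Ct\,\mu(U)$.*

*Proof.* All segments below have colour $l$ and lie in $U$. Write a segment as $Q=T\cap\{a\le x_i\le b\}$, where $T$ fixes one attribute of every other colour. Its *slices* are the disjoint terms $T\cap\{x_i=u\}$ for $a\le u\le b$. Its *tip* is the slice at $u=b$.

For $x\in Q$, one of the subsegments with intervals $[a,x_i]$ and $[x_i,b]$ carries at least half the mass of $Q$. Passing to it at most doubles the mean of a nonnegative function. Reversing the order of the bins exchanges the two cases. We may therefore replace $t$ by $2t$ and consider only points in the tips.

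We use the following monotonicity property.

> $(\ast)$ If $K$ is a union of segments whose right endpoints are at least $b$, then $\mu(K^c\mid T,\,x_i=u)$ is nonincreasing in $u\le b$.

To see this, note that each segment in $K$ either ignores attribute $i$ or confines it to an interval ending at or after $b$. Raising $x_i$ to a value at most $b$ therefore cannot move a point out of $K$. Independence gives $(\ast)$.

**Part 1: condition (i).** Consider the segments with $\langle\sqrt{\varphi_S}\rangle_Q\le2t$. In each, replace $a$ by the value $a'\in[a,b]$ minimizing
$$\sum_{u=a'}^b\mu_i(u)\Big(\sqrt{\langle\varphi\rangle_{T\cap\{x_i=u\}}}-2t\Big).$$
The tip is unchanged and the minimum is nonpositive. By minimality, every initial partial sum from $a'$ is nonpositive too.

Order the shortened segments by decreasing right endpoint, and replace each by its slices. This gives a list of terms $A_j$ covering all the tips. By $(\ast)$, the ratios $r_j$ are nonincreasing from left to right within each segment. Put $\gamma_j=\langle\varphi\rangle_{A_j}$. Summation by parts within each segment gives
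$$\sum_j\mu(A_j)(\sqrt{\gamma_j}-2t)\sqrt{r_j}\le0 .$$
Therefore, by Theorem 6.3(iii),
$$\sum_j\int_{B_j}\varphi\le\sum_j\mu(A_j)\min(\gamma_j,r_j)\le\sum_j\mu(A_j)\sqrt{\gamma_jr_j}\le2t\sum_j\mu(A_j)\sqrt{r_j}\le Ct\mu(U).$$

**Part 2: condition (ii).** Here $\varphi_S(x)$ is the mean of $\varphi$ on the tip, and it is positive. It lies in $[h,2h)$ for some $h\in\{1,\frac12,\frac14,\dots\}$. For each such $h$, consider the segments with
$$\langle\varphi\rangle_{\rm tip}\ge h,\qquad\langle\varphi\rangle_Q\le3t\sqrt h,$$
and let $G_h$ be the union of their tips. The sets $G_h$ cover the points under consideration.

Put $\kappa=h^4/2$ and scan these segments by decreasing right endpoint. Keep a segment if at least a fraction $\kappa$ of its tip lies outside the segments kept so far. By $(\ast)$, the same then holds for each of its slices. So in the list formed by the slices of the kept segments, every $r_j$ is at least $\kappa$. Let $K$ be the union of the kept segments. Theorem 6.3(i) yields
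$$D:=\int_K\varphi\le3t\sqrt h\sum_{Q\text{ kept}}\mu(Q)\le Ct\sqrt h\,\big(1+\log(1/h)\big)^k\mu(U).\tag{3}$$

Every tip, kept or not, has less than a fraction $\kappa$ of its mass outside $K$. This has two consequences.

First, $\psi=\varphi\mathbf 1_K$ has mean at least $h-\kappa\ge h/2$ on every tip. Since $\|\psi\|_2^2\le D$, Lemma 6.4 gives
$$\mu(G_h)\le CD/h^2 .$$

Second, list all the tips in any order as $A_1,A_2,\dots$ and apply Theorem 6.3(iii) to this list, whose union is $G_h$. We obtain
$$\mu(G_h\setminus K)\le\sum_j\mu(A_j)\min(r_j,\kappa)\le\sqrt\kappa\sum_j\mu(A_j)\sqrt{r_j}\le Ch^2\mu(G_h)\le CD .$$

Hence $\int_{G_h}\varphi\le D+\mu(G_h\setminus K)\le CD$. Summing (3) over $h$ gives $Ct\mu(U)$. □

## 7 Related work

Anonymous [n.d.] distinguishes voting on bodies from voting on cells, and makes the two agree through the same-majority requirement, in fixed dimension. Rudin et al. [2013] prove generalization bounds for predictors built from association rules. To our knowledge, the worst-case passage from the confidence of rules to the confidence of their list has not been studied as such. Two lines of work imply partial answers, compared in Table 1.

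The first concerns halos in the theory of differentiation of integrals. Solyanik [1993] showed that the boxes of $\mathbb R^d$ in which a set has density above $1-\epsilon$ have a union at most $1+C_d\epsilon^{1/d}$ times as large as the set, for small $\epsilon$. The exponent is sharp; see also Hagelstein and Parissis [2014]. This is essentially the case $d=k$ of Theorem 5.1. Our lower bound in that theorem, and the idea of treating one direction at a time, come from this literature. Applying the estimate to each set of $k$ attributes loses a factor $\binom dk$, which Theorem 5.1 removes.

The second concerns sparsification over uniformly random bits. Improving on Gopalan et al. [2013], Lovett et al. [2020] showed that all but $\delta$ of the mass of a width-$k$ list lies in $(2+k^{-1}\log(1/\delta))^{O(k)}$ cells. Taking $\delta=\epsilon$ bounds the probability of a covered mistake by $\epsilon(\log(1/\epsilon))^{O(k)}$. Theorem 4.1 treats all product measures, conditions on coverage, and identifies both the exponent and the leading constant.

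| Conditions | Implied by earlier work | This paper |
|---|---|---|
| Items | $\epsilon(\log(1/\epsilon))^{O(k)}$, uniform bits | $(1+o(1))\,\epsilon\log^k(1/\epsilon)/k!$, all product measures |
| Intervals, $k\ge2$ | $C\binom dk\epsilon^{1/k}$ | $\Theta(\epsilon^{1/k})$, uniformly in $d$ |

Table 1: Worst-case error of a list of $\epsilon$-confident rules.

Several of our tools are borrowed:

- Counting rules through a random partial assignment is close to the encoding argument of Lovett et al. [2020].
- The first half of Lemma 6.2 is a form of Shearer's inequality [Chung et al., 1986]. The second follows the induction method of Talagrand [1995].
- The colouring is the colour-coding of Alon et al. [1995], and Lemma 6.4 is a standard square-function argument.
- In Theorem 6.5, Part 1 uses the rising sun idea of Riesz [1932], and the selection in Part 2 is in the style of Córdoba and Fefferman [1975].

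## 8 Conclusion

For short rules on independent attributes, minimum confidence controls the error of a decision list in every order and every dimension. The loss is a factor $\log^k(1/\epsilon)/k!$ when each condition is a single bin. When rules with $k\ge2$ conditions choose their own intervals, the error can grow to order $\epsilon^{1/k}$ and no further. The best constant in Theorem 5.1 remains open.

## References

Noga Alon, Raphael Yuster, and Uri Zwick. Color-coding. *Journal of the ACM*, 42(4):844–856, 1995.

Anonymous. Consistency of associative classification based on decision lists. Manuscript, n.d.

Fan Chung, Ronald Graham, Peter Frankl, and James Shearer. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory, Series A*, 43(1):23–37, 1986.

Antonio Córdoba and Robert Fefferman. A geometric proof of the strong maximal theorem. *Annals of Mathematics*, 102(1):95–100, 1975.

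Peter Frankl. An extremal problem for two families of sets. *European Journal of Combinatorics*, 3(2):125–127, 1982.

Parikshit Gopalan, Raghu Meka, and Omer Reingold. DNF sparsification and a faster deterministic counting algorithm. *Computational Complexity*, 22(2):275–310, 2013.

Paul Hagelstein and Ioannis Parissis. Solyanik estimates in harmonic analysis. In *Special Functions, Partial Differential Equations, and Harmonic Analysis*, pages 87–103. Springer, 2014.

Gil Kalai. Intersection patterns of convex sets. *Israel Journal of Mathematics*, 48:161–174, 1984.

Bing Liu, Wynne Hsu, and Yiming Ma. Integrating classification and association rule mining. In *Proceedings of KDD*, 1998.

Shachar Lovett, Kewen Wu, and Jiapeng Zhang. Decision list compression by mild random restrictions. In *Proceedings of STOC*, 2020. arXiv:1909.10658.

Frédéric Riesz. Sur un théorème de maximum de MM. Hardy et Littlewood. *Journal of the London Mathematical Society*, 7:10–13, 1932.

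Ronald L. Rivest. Learning decision lists. *Machine Learning*, 2(3):229–246, 1987.

Cynthia Rudin, Benjamin Letham, and David Madigan. Learning theory analysis for association rules and sequential event prediction. *Journal of Machine Learning Research*, 14:3441–3492, 2013.

A. A. Solyanik. On halo functions for differentiation bases. *Matematicheskie Zametki*, 54(6):82–89, 1993.

Michel Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205, 1995.
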